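# How many additive models are needed to segment heterogeneous preferences efficiently?

Claude

*Autonomous unpublished manuscript*

In *Preference Learning and Segmentation* (PLS), $P$ anonymous strict comparisons on $n$ criteria have to be explained by a few monotone additive value functions, each with $L$ linear pieces per criterion. Finding the fewest models is known to be NP-hard. At the other extreme, the $n$ models that each use a single criterion always suffice. We study when an efficient algorithm can beat this trivial answer. *(i)* For every fixed $n\ge3$, with $L$ part of the input, it is NP-hard to find $n-1$ models even when two suffice. Unless P = NP, the best approximation ratio is then exactly $n/2$. *(ii)* For every fixed $K$, a deterministic polynomial algorithm explains any data from $K$ decision-makers with $O((nL)^{1-1/(2^K-1)}\log(nL)\log P)$ models. For two decision-makers and binary criteria, this is $n^{2/3}$ up to logarithms. *(iii)* Unless SAT has randomized subexponential algorithms, $n^{1-\varepsilon}$ models cannot be guaranteed, even on binary criteria, once $K$ may grow like $(\log\log n)^7$.

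## 1. Introduction and motivation

Auriau, Belahcène, Malherbe and Mousseau [4] introduced the PLS problem to learn from comparisons whose authors are unknown. The analyst looks for several additive value functions such that every comparison agrees with one of them. They proved the problem NP-complete for every fixed number $K\ge2$ of Decision-Makers (DMs), and proposed a mixed-integer program and a heuristic.

This leaves a natural way out. An analyst who cannot find the two underlying segments might accept three, or ten. The relaxation stops being useful at $n$: one model per criterion explains every comparison that can be explained at all, and says nothing about the population. We ask what can be computed between $K$ and $n$.

**Example 1 (Few criteria, fine scales):** Cars are described by eight numerical criteria, and marginal value functions may have many breakpoints. The buyers form two segments. Can seven segments always be found efficiently?

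**Example 2 (Many criteria, coarse scales):** Products are described by the presence or absence of $n$ desirable features. The buyers again form two segments. Can $o(n)$ segments always be found efficiently?

The two examples have opposite answers. Theorem 3.1 shows that the first task is NP-hard, so that not even one model can be saved. Theorem 4.1 solves the second for polynomially many comparisons, with no assumption on their distribution or margins, and also handles erroneous comparisons. Its exponent tends to 1 as $K$ grows. Theorem 5.1 shows that, under a standard assumption, no algorithm with comparable running time keeps the exponent away from 1.

Section 2 discusses earlier work. Section 3 sets up the problem and settles the case of a fixed number of criteria. The algorithm is given in Section 4 and its limits in Section 5. Section 6 lists open questions.

## 2. Related Work and Previous Research

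### 2.1. Several models for one data set

A single additive piecewise linear model can be fitted by linear programming, as in the UTA method [12]. The hardness results of [4] concern exactly $K$ models, and its heuristic has no worst-case guarantee. The sequel [5] identifies two models from anonymous answers to chosen queries, whereas our data are given. In choice theory, Kalai, Rubinstein and Spiegler [13] explain choices by several linear orders, and minimizing their number is NP-hard [3].

### 2.2. Intersections of halfspaces

Learning an intersection of two halfspaces with any constant number of halfspaces is hard [1, 15]. These results use unbounded dimension, and the problem has no counterpart of the $n$ trivial models. The distribution-free algorithm of [2] takes time $2^{\tilde O(\sqrt n)}$ and does not return monotone additive models.

### 2.3. Approximate coloring

Given a digraph, take one binary criterion and one comparison $\{v\}\succ N^+(v)$ per vertex, where $N^+(v)$ is the set of out-neighbors. Segmenting this instance means partitioning the digraph into acyclic sets. For this special case, Chalermsook et al. [8] obtain $Kn^{1-1/K}$ classes, following Wigderson [20]. Their exponent is better than ours, but their argument needs a vertex whose out-neighborhood entirely misses one class, and trade-offs between criteria destroy this property. To our knowledge, no guarantee $n^{1-\Omega(1)}$ was known for PLS, even with two DMs and binary criteria.

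Our first reduction uses an ordered version of the hypergraph coloring theorem of Dinur, Regev and Smyth [9], which we prove as Proposition 3.2. It implies the constant-color hardness asked for in [8, Question 2]. The proof adapts the avoiding sets of [6, 21].

## 3. Approximate Preference Learning and Segmentation

### 3.1. Problem setting

Each of the $n$ scales is cut into $L$ pieces, and we put $N=nL$. A *model* is a vector $w\in\mathbb R_{\ge0}^N$, where $w_e$ is the increase of the marginal value function on piece $e$. Normalization plays no role.

A comparison $x\succ y$ is encoded by $d\in\mathbb Q^N$. For a piece $e$ of criterion $i$, the entry $d_e$ is the fraction of $e$ lying below $x_i$, minus the fraction lying below $y_i$. The value difference between $x$ and $y$ is then $w\cdot d$. As in the complexity analysis of [4], preferences are strict: $w$ *explains* $d$ if $w\cdot d>0$. With *binary criteria*, $L=1$ and alternatives are sets of criteria.

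A comparison without a positive entry cannot be explained, so we exclude such comparisons. Let $\mathrm{opt}(\mathcal P)$ be the least number of models such that each comparison of the learning set $\mathcal P$ is explained by one of them. The $n$ models that are linear in one criterion and ignore the others give $\mathrm{opt}(\mathcal P)\le n$.

| APPROXIMATE PLS | |
|---|---|
| Input: | a learning set $\mathcal P$ of $P$ comparisons, with $\mathrm{opt}(\mathcal P)\le K$ |
| Task: | explain $\mathcal P$ with as few models as possible |

We assume $N,P\ge2$, write $[g]=\{1,\dots,g\}$, and use $\log$ for the base 2 logarithm.

### 3.2. Problem difficulty

**Theorem 3.1.** *Fix $n\ge3$ and let $L$ be part of the input. It is NP-hard to distinguish $\mathrm{opt}(\mathcal P)\le2$ from $\mathrm{opt}(\mathcal P)=n$.*

One can test $\mathrm{opt}(\mathcal P)=1$ by linear programming, and otherwise return the $n$ trivial models. This has approximation ratio $n/2$, and by the theorem no smaller ratio is possible unless P = NP. All evaluations in the reduction are breakpoints, so allowing arbitrary nondecreasing marginal value functions does not help.

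We reduce from a coloring problem. For $g\ge2$, let $\Gamma$ be the digraph whose vertices are the pairs $(s,h)$, with a *sign* $s\in\{+,-\}$ and a *height* $h\in[(3g+2)^g]$. Its arcs are
$$(s,h)\to(s',h')\iff s\ne s'\ \text{ or }\ h>h'.$$
A *triangle* is a triple $(x,y,z)$ with $x\to y\to z\to x$. Every triangle contains both signs.

**Proposition 3.2.** *Fix $g\ge2$. Given a set of ordered triples over a finite set $V$, it is NP-hard to distinguish the following cases.*

- *Yes: some map $V\to\Gamma$ sends every triple to a triangle.*
- *No: every coloring $V\to[g]$ has a monochromatic triple.*

The proposition is proved in Section 3.3.

*Proof of Theorem 3.1.* Take $g=(n-1)2^{n(n-1)}$. We may assume that $V=[L]$ and that every element lies in a triple. Each triple $(v,v',v'')$ defines arcs $v\to v'\to v''\to v$ on $V$.

- *Criteria:* there are $n$ criteria with breakpoints $0,1,\dots,L$. We write $w_{i,v}$ for the value of the piece $[v-1,v]$ on criterion $i$.
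- *Preference statements:* choose a criterion $j$, a vertex $v$, and an out-neighbor $v_i$ of $v$ for each $i\ne j$. Include $x\succ y$, where $(x_j,y_j)=(v,v-1)$ and $(x_i,y_i)=(v_i-1,v_i)$. This statement reads
$$w_{j,v}>\sum_{i\ne j}w_{i,v_i}.\tag{1}$$
There are at most $nL^n$ statements.
- *Claim:* a Yes instance has $\mathrm{opt}\le2$, and a No instance has $\mathrm{opt}=n$.

In the Yes case, define one model for each sign $s$. It has $w_{i,v}=n^h$ if $v$ is mapped to $(s,h)$, and $w_{i,v}=0$ if $v$ has the other sign. If $v$ is mapped to $(s,h)$, each of its out-neighbors has weight at most $n^{h-1}$ in model $s$. This model therefore satisfies (1).

Conversely, suppose that $w^1,\dots,w^{n-1}$ explain all statements. For $v\in V$ and $k\in[n-1]$, define a digraph $D_k(v)$ on the criteria. For $j\ne i$, it has the arc $j\to i$ when
$$w^k_{j,v}>w^k_{i,v'}\quad\text{for every out-neighbor }v'\text{ of }v.$$

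For each $v$, some $D_k(v)$ contains a cycle. Indeed, suppose that all are acyclic. For $k=1,\dots,n-1$ in turn, remove a criterion $i_k$ that is a source of $D_k(v)$ restricted to the remaining criteria. One criterion $j$ is left, and $j\to i_k$ is not an arc of $D_k(v)$. Thus $v$ has an out-neighbor $v_{i_k}$ with $w^k_{i_k,v_{i_k}}\ge w^k_{j,v}$. The statement (1) built from these choices is explained by no model, a contradiction.

Color $v$ by a pair $(k,D_k(v))$ whose digraph contains a cycle. This uses at most $g$ colors. Suppose that a triple is monochromatic, with color $(k,D)$. Let $v_0,v_1,\dots$ run periodically around the triple, and let $j_0,j_1,\dots$ run periodically around a cycle of $D$. The sequence $w^k_{j_r,v_r}$ is then both periodic and strictly decreasing, which is impossible. So the instance is not a No instance. □

### 3.3. Hardness of the coloring problem

A *polymorphism* is a map $f:\Gamma^m\to[g]$ such that $f(x),f(y),f(z)$ are not all equal whenever $(x_a,y_a,z_a)$ is a triangle for every coordinate $a$. Its *minor* along $\pi:[m]\to[m']$ is the polymorphism $z\mapsto f(z_{\pi(1)},\dots,z_{\pi(m)})$ on $\Gamma^{m'}$.

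We use the following criterion, valid for every promise constraint satisfaction problem on finite domains.

**Criterion** (Brandts, Wrochna and Živný [7, Corollary 4.2]). *Suppose there are constants $\kappa,\ell$ and, for each polymorphism $f$, a set $\mathrm{sel}(f)$ of at most $\kappa$ coordinates with the following property. In every chain $f_0,\dots,f_\ell$ of successive minors, with composed maps $\pi_{ij}$, some $i<j$ satisfy $\pi_{ij}(\mathrm{sel}(f_i))\cap\mathrm{sel}(f_j)\neq\emptyset$. Then the promise problem is NP-hard.*

The next lemma is a variant of the usual proofs of Kneser's conjecture [17].

**Lemma 3.3.** *Let $Q$ be finite, and color with $t$ colors the vectors of $\{+,-,0\}^Q$ having at most $t$ zeros. There are such vectors $X,Y$, possibly equal, that have the same color and satisfy $Y_a=-X_a$ whenever $X_a\ne0$.*

*Proof.* View $Q$ as a set of reals, and the sphere $S^t$ as the polynomials of degree at most $t$ with unit coefficient vector. For $p\in S^t$ and $\tau>0$, let $X^\tau(p)_a$ be the sign of $p(a)$ if $|p(a)|>\tau$, and $0$ otherwise.

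Let $U_k$ consist of those $p$ for which some $\tau>0$, distinct from all $|p(a)|$, gives a vector $X^\tau(p)$ with at most $t$ zeros and color $k$. These sets are open. They cover $S^t$, because $p$ has at most $t$ roots.

By the Borsuk–Ulam theorem, in any cover of $S^t$ by at most $t+1$ open sets, one set contains two antipodal points. Hence some $X^\tau(p)$ and $X^{\tau'}(-p)$ have the same color. By symmetry we may assume $\tau\ge\tau'$, and these vectors are the required $X$ and $Y$. □

We organize the heights into nested intervals. The whole range has depth $0$, and each interval of depth $r<g$ is split into $3g+2$ equal intervals of depth $r+1$. A *type of depth $r$* is a pair $(I,A)$, where $I$ is an interval of depth $r$ and $A\subseteq[g]$ has $r$ elements.

Put $t=g^{g+1}$, $s_0=0$ and $s_{r+1}=(g+1)s_r+t$. A set $S$ of at most $s_r$ coordinates is *$(I,A)$-avoiding* for $f$ if $f(z)\notin A$ whenever all heights of $z$ lie in $I$ and all its signs on $S$ are $-$. The empty set is avoiding at depth $0$, and no set is avoiding at depth $g$.

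**Lemma 3.4.** *Suppose that a polymorphism $f$ has pairwise disjoint, possibly empty, $(I,A)$-avoiding sets $S_0,\dots,S_g$ at depth $r$. Then it has an avoiding set at depth $r+1$.*

*Proof.* We have $r<g$. Using the $3g+2$ subintervals of $I$, choose heights $l_i,h_i\in I$ and intervals $I_i\subset I$ of depth $r+1$ such that
$$l_0<I_0<l_1<I_1<\dots<I_{g-1}<l_g<h_g<\dots<h_1<h_0 .$$
Let $Q$ be the set of coordinates outside $S_0\cup\dots\cup S_g$. For $X\in\{+,-,0\}^Q$ and $0\le i\le g$, define the input $x^i(X)$ by
$$x^i(X)_a=\begin{cases}(-,l_i)&\text{if }a\in S_i,\\ (X_a,l_i)&\text{if }a\in Q\text{ and }X_a\ne0,\\ (+,h_i)&\text{otherwise.}\end{cases}$$
Since $S_i$ is avoiding, $f(x^i(X))\notin A$.

Color $X$ by the tuple $(f(x^i(X)))_{0\le i\le g}$, and take $X,Y$ from Lemma 3.3. Two entries $i<j$ of their common tuple coincide. So $x=x^i(X)$ and $y=x^j(Y)$ satisfy $f(x)=f(y)=b$ for some $b\notin A$.

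Let $S$ be the union of $S_0,\dots,S_g$ and the zeros of $X$, so that $|S|\le s_{r+1}$. Take any $z$ with all heights in $I_i$ and signs $-$ on $S$. We check that $(x_a,y_a,z_a)$ is a triangle for each $a$. The height of $y_a$ is at least $l_j$, so $y_a\to z_a$. For the other two arcs there are two cases.

- If $x_a=(+,h_i)$, then $a\in S$, so $z_a\to x_a$ by signs. Also $x_a\to y_a$, since $h_i>h_j>l_j$.
- Otherwise $x_a$ has height $l_i$, so $z_a\to x_a$ by heights. The signs of $x_a$ and $y_a$ differ, both when $a\in S_i$ and when $X_a\neq0$. Hence $x_a\to y_a$.

It follows that $f(z)\ne b$. Moreover $f(z)\notin A$, because $S\supseteq S_0$. Thus $S$ is $(I_i,A\cup\{b\})$-avoiding. □

*Proof of Proposition 3.2.* Assign to each polymorphism $f$ a type of maximum depth among those for which it has an avoiding set. By Lemma 3.4, the avoiding sets of this type are nonempty, and at most $g$ of them can be pairwise disjoint. Let $\mathrm{sel}(f)$ be the union of a maximal disjoint family of them. It has at most $gs_g$ elements and meets every avoiding set of this type.

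Let $\ell$ be the number of types. In a chain $f_0,\dots,f_\ell$, two members $f_i,f_j$ with $i<j$ are assigned the same type. Take an avoiding set $S\subseteq\mathrm{sel}(f_i)$ of this type. By the definition of minors, $\pi_{ij}(S)$ is avoiding for $f_j$ with the same type, so it meets $\mathrm{sel}(f_j)$. The criterion applies. □

## 4. Algorithm

The reduction above uses many pieces per criterion. With few pieces, the trivial solution can be beaten by a polynomial factor. We write $\langle\mathcal P\rangle$ for the encoding length of the input.

**Theorem 4.1.** *Let $\beta=1/(2^K-1)$. There is a deterministic algorithm, running in time $\langle\mathcal P\rangle^{O(K)}$, with the following guarantees. The constants in the numbers of models are absolute.*

*(a) Given $K\ge\mathrm{opt}(\mathcal P)$, it explains $\mathcal P$ with $O(N^{1-\beta}\log N\log P)$ models.*

*(b) Given $K$ and rationals $0\le\eta<\delta<1$ such that some $K$ models explain all but $\eta P$ comparisons, it explains all but $\delta P$ comparisons with*
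$$O\big(N\,(\eta/\delta+1/N)^{\beta}\,\log N\,\log(2/\delta)\big)$$
*models.*

The algorithm maintains a guess $w$ for one DM. If few pieces weigh against a typical comparison under $w$, a rescaling of $w$ explains many comparisons. Otherwise, some pieces weigh against many comparisons, and for each such piece we recurse on those comparisons with one DM fewer. If all recursive calls fail, our DM is present in each of these subsets. This yields a linear inequality on the DM's unknown weights, which improves $w$.

### 4.1. Rounding a guess

Write $d=a-b$, where $a$ and $b$ are the positive and negative parts of $d$. For a strictly positive $w$, put
$$\alpha_e(d)=\frac{w_ea_e}{w\cdot a},\qquad c_e(d)=\min\Big\{1,\frac{w_eb_e}{w\cdot a}\Big\}.$$
Note that $\sum_e\alpha_e(d)=1$. We call $\sum_ec_e(d)$ the *load* of $d$. Let $\Lambda=\lceil\log N\rceil+2$.

**Lemma 4.2.** *Given $w>0$ and $1\le m\le4N$, one can compute in polynomial time a list of models such that every comparison of load at most $m$ is explained by at least a fraction $1/(64\Lambda m)$ of the list.*

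*Proof.* Let $\theta$ be the power of two with $1/(8\Lambda m)<\theta\le1/(4\Lambda m)$. Take pairwise independent variables $\xi_e$ that equal $2^j$ with probability $\theta2^{-j}$, for $0\le j<\Lambda$, and equal $0$ otherwise. Affine maps over a binary field of polynomial size provide a uniform sample space for them. The list consists of the vectors $w'=(\xi_ew_e)_e$, one per sample point.

Fix $d$ of load at most $m$. The pieces with $\alpha_e\ge1/(2N)$ carry at least half of $\sum_e\alpha_e$. For each of them, let $j_e<\Lambda$ be the least integer with $2^{j_e}\alpha_e\ge1$, and let $E_e$ be the event $\xi_e=2^{j_e}$. Its probability lies between $\theta\alpha_e/2$ and $\theta\alpha_e$. The sum $p$ of these probabilities therefore lies in $[\theta/4,\theta]$. Each $E_e$ implies $w'\cdot a\ge w\cdot a$.

Let $F$ be the event $\sum_f\xi_fc_f\ge1$. Outside $F$, every piece with $\xi_f\ne0$ has $c_f<1$, so
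$$w'\cdot b=(w\cdot a)\sum_f\xi_fc_f<w\cdot a.$$
Since $c_e=0$ whenever $\alpha_e>0$, pairwise independence and Markov's inequality give $\Pr[F\mid E_e]\le\theta\Lambda m\le1/4$. By inclusion–exclusion, $w'$ explains $d$ with probability at least
$$p-p^2/2-p/4\ \ge\ p/2\ \ge\ \theta/8\ \ge\ 1/(64\Lambda m).\qquad\square$$

### 4.2. Finding one useful model

Let $\mu$ be the uniform distribution on the comparisons still to be explained. Suppose that $K$ models explain all of them except for a $\mu$-mass of at most $\eta'$. Let $\gamma\le1/2$ satisfy $\gamma^{2^K-1}\ge\eta'+4/N$. Define
$$M_K=1,\qquad M_{k-1}=\gamma M_k^2,\qquad\text{so that}\quad M_0=\gamma^{2^K-1}.$$

If one model explains a set of comparisons, then the system $w\ge\mathbf 1$, $w\cdot d\ge1$ over that set is feasible. Standard bounds on vertices of polyhedra [19] give a solution in $[1,2^R]^N$. Here $R\ge1$ is a computable integer, polynomial in $\langle\mathcal P\rangle$ and independent of the set.

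The procedure SEARCH$(k,\nu)$ takes $k\ge1$ and a measure $\nu\le\mu$ of total mass $M_k$. It adds models to a global list.

**Initialization:** Set $w=\mathbf 1$. Then repeat the following steps at most $25NR$ times, computing $\alpha_e$ and $c_e$ from the current $w$.

**Rounding step:** Add the models of Lemma 4.2 for $w$ and $m=4N\gamma M_k$. This is allowed, since $4N\ge m\ge4NM_0\ge1$.

**Stopping test:** Put $\lambda_e=\int c_e\,d\nu$ and $H=\{e:\lambda_e\ge M_{k-1}\}$. If $\sum_{e\in H}\lambda_e<NM_{k-1}$, end this call.

**Recursion step:** For $e\in H$, let $\nu_e=(M_{k-1}/\lambda_e)\,c_e\,\nu$. This measure has mass $M_{k-1}$, and $\nu_e\le\nu$. If $k>1$, call SEARCH$(k-1,\nu_e)$ for each $e\in H$.

**Update step:** Put $p_e=2\lambda_e/\sum_{f\in H}\lambda_f$ for $e\in H$, and $p_e=0$ otherwise. Put $q_e=M_k^{-1}\int\alpha_e\,d\nu$. Replace $w_e$ by
$$\frac{w_e}{1+(p_e-q_e)/10},$$
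rounded up to $O(\log N)$ significant bits, with relative error at most $1/(100N)$.

The update is multiplicative, as in Winnow [16]. Its analysis compares a sum with a product, as Karmarkar's potential does [14].

**Proposition 4.3.** *SEARCH$(K,\mu)$ lists a model explaining a $\mu$-mass of at least $1/(512\Lambda N\gamma)$.*

*Proof.* Fix disjoint sets $\mathcal P^1,\dots,\mathcal P^K$, each explained by one model, that miss a mass of at most $\eta'$. Put
$$\epsilon_k=\eta'+\frac2N\sum_{j>k}M_j .$$
A pair $(k,\nu)$, with $\nu$ of mass $M_k$, is *clean* if $\nu$ gives mass at most $\epsilon_k$ to the complement of $\mathcal P^1\cup\dots\cup\mathcal P^k$. The pair $(K,\mu)$ is clean. No pair $(0,\nu)$ is clean, because $M_{j-1}\le M_j/2$ gives $\epsilon_0<\eta'+4/N\le M_0$. We show by induction on $k$ that every clean call lists a model as required.

Suppose first that the stopping test succeeds at some iteration. Then $\sum_e\lambda_e<2NM_{k-1}$, so the mean load under $\nu/M_k$ is less than $2N\gamma M_k=m/2$. Comparisons of load at most $m$ thus have $\nu$-mass at least $M_k/2$. By Lemma 4.2, some listed model explains a $\nu$-mass, and hence a $\mu$-mass, of at least
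$$\frac{M_k}{128\Lambda m}=\frac1{512\Lambda N\gamma}.$$

If some pair $(k-1,\nu_e)$ is clean, induction applies. It remains to rule out $25NR$ updates during which no such pair is clean.

Consider one of these updates and a piece $e\in H$. The pair $(k-1,\nu_e)$ is not clean, the pair $(k,\nu)$ is clean, and $\nu_e\le\nu$. Hence $\nu_e(\mathcal P^k)\ge\epsilon_{k-1}-\epsilon_k=2M_k/N$. Since the stopping test failed,
$$\int_{\mathcal P^k}c_e\,d\nu\ \ge\ \frac{2M_k\lambda_e}{NM_{k-1}}\ \ge\ M_kp_e.\tag{2}$$

Fix, for the whole call, a model $w^*\in[1,2^R]^N$ explaining $\mathcal P^k$, and put $h_e=w^*_e/w_e$. Every $d\in\mathcal P^k$ satisfies
$$\sum_eh_ec_e(d)\le\frac{w^*\cdot b}{w\cdot a}<\frac{w^*\cdot a}{w\cdot a}=\sum_eh_e\alpha_e(d).$$
Integrating over $\mathcal P^k$ and using (2) gives $\sum_ep_eh_e\le\sum_eq_eh_e$.

Put $s_e=(p_e-q_e)/10$. The update multiplies $h_e$ by $1+s_e$, and rounding can only decrease it. So $\sum_eh_e$ never increases, and stays at most $N2^R$. By concavity,
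$$\sum_e\ln h_e\le NR\ln2.\tag{3}$$

On the other hand, $\sum_ep_e=2$ and $\sum_eq_e=1$. Thus $\sum_es_e=1/10$, $\sum_es_e^2\le5/100$ and $s_e\ge-1/10$. We have $\ln(1+s)\ge s-s^2$ on this range, and rounding costs at most $1/100$ in total. Each update therefore increases $\sum_e\ln h_e$ by at least $1/25$. This sum is initially nonnegative, so it reaches $NR$ after $25NR$ updates, contradicting (3). □

### 4.3. Covering the learning set

*Proof of Theorem 4.1.* For (b), put $\eta'=\eta/\delta$. While more than $\delta P$ comparisons remain, the $K$ hidden models miss at most a fraction $\eta'$ of them. Let $\gamma$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $(\eta'+4/N)^\beta$.

If $\gamma\le1/2$, run SEARCH and keep the best listed model. If $\gamma\ge1$, keep the best unit vector, which explains at least a fraction $1/N$ of the remaining comparisons. In both cases the model explains at least a fraction $1/(512\Lambda N\gamma)$ of them. Remove these comparisons and repeat. At most $\lceil512\Lambda N\gamma\ln(1/\delta)\rceil$ rounds are needed, which is the stated bound.

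Each call makes at most $25N^2R$ direct recursive calls, and the depth is $K$. The vectors $w$ have polynomial encoding length, thanks to rounding. The measures have encoding length $\langle\mathcal P\rangle^{O(K)}$. This gives the running time.

Part (a) is the case $\eta=0$, $\delta=1/(2P)$. □

## 5. Problem difficulty when the number of DMs grows

**Theorem 5.1.** *Fix $0<\varepsilon<1$. Suppose that an algorithm, given $K\le(\log\log n)^7$ and a learning set on $n$ binary criteria with $\mathrm{opt}(\mathcal P)\le K$, explains it with at most $n^{1-\varepsilon}$ models in time $\langle\mathcal P\rangle^{O(K)}$. Then, for every $\zeta>0$, SAT instances of size $s$ can be decided in randomized time $2^{O(s^\zeta)}$.*

### 5.1. The reduction

Håstad and Khot [11] give, for every $k$, a nonadaptive PCP verifier for NP with logarithmic randomness, perfect completeness and soundness at most $2^{1-k^2}$. Each of its tests reads $4k+k^2$ bits and accepts at most $2^{4k}$ patterns.

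Taking $k$ large, we obtain positive integers $q,f,C$ with $f<\varepsilon C/5$, and a polynomial reduction from SAT to a list of tests on $D$ Boolean variables. Each test reads $q$ variables and accepts at most $2^f$ patterns. In the Yes case, some assignment passes all tests. In the No case, every assignment passes at most a fraction $2^{-2C-2}$ of them.

Fix $\delta>0$. We assume $D$ large, and asymptotic notation refers to $D\to\infty$. Put
$$t=\lceil D^\delta\rceil,\qquad\tau=(\log D)^{-3},\qquad m=\lceil\log^2D\rceil,\qquad u=\Big\lfloor\frac t{m\log(2D)}\Big\rfloor .$$
Let $K$ be the least power of two with $(K-1)\tau u\ge Ct$, so that $K=O(\log^6D)$. Let $\lambda=KCt$.

Draw $2^{Ct}$ independent *blocks*, each made of $t$ independent uniform tests. A block has $qt$ *positions*, each holding a variable. A *label* of a block is an assignment of its variables passing all its tests. There are at most $2^{ft}$ labels per block. If some block has none, answer No.

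In the No case, a fixed assignment passes at least half the tests of a random block with probability at most $2^t2^{-(C+1)t}=2^{-Ct}$. Hence, with probability at least $1-2^D/D!$,
$$\text{every assignment passes at least half the tests in fewer than $D$ blocks.}\tag{4}$$

- *Criteria:* as in the clique reduction of [10], criteria stand for local views. There is one criterion $(S,a,k)$ for each block $S$, label $a$ of $S$ and $k\in[K]$. Thus $2^{Ct}\le n\le2^{(C+2f)t}$ and $K\le(\log\log n)^7$.
- *Preference statements:* choose a uniform block $S$. For each $j\in[K-1]$, choose independently a sequence $U_j$ of $u$ variables, read at independent uniform positions of $S$, and a map $\varphi_j:\{0,1\}^u\to[K]$ from a $\lambda$-wise independent family of size $2^{u\lambda}$. Let $Y$ contain the criteria $(S',a',k)$ such that, for some $j$, all variables of $U_j$ occur in $S'$ and $\varphi_j(a'|_{U_j})=k$. Let $X$ contain the criteria of $S$ outside $Y$; it is nonempty. The learning set contains $X\succ Y$ for every outcome of these choices.
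- *Claim:* in the Yes case, $\mathrm{opt}\le K$. In the No case, (4) implies $\mathrm{opt}>n^{1-\varepsilon}$.

### 5.2. Analysis

The following lemma uses conditioning and telescoping entropies, in the manner of [18].

**Lemma 5.2.** *Assume (4). Fix a label $a_S$ for each block, and a list $\mathcal L(U)\subseteq\{0,1\}^u$ of size at most $\lambda$ for each sequence $U$ of $u$ variables. Call $S$* listed *if a sequence $U$ drawn from $S$ as above satisfies $a_S|_U\in\mathcal L(U)$ with probability at least $2^{-\tau u}$. Then at most $2^{t+1}D$ blocks are listed.*

*Proof.* Let $S$ be a uniform listed block. Given $S$, draw $U^1,\dots,U^m$ independently, each conditioned on $a_S|_{U^i}\in\mathcal L(U^i)$. Let $G_i$ be the sequence of the $u$ pairs (variable, value under $a_S$) of $U^i$, and let $Z_i=(G_1,\dots,G_i)$. Let $(v,y)$ be the pair at a further independent uniform position of $S$.

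Given $S$, the law of the positions of $U^i$ has relative entropy at most $\tau u$ from the uniform law. Apply the chain rule and Pinsker's inequality. Keeping $S$, $Z_{i-1}$ and the first $j-1$ pairs of $G_i$ fixed, we can couple the $j$-th pair with $(v,y)$. They differ with an overall probability $\rho_j$ whose mean over $j$ is at most $\sqrt\tau$.

By Fano's inequality, exchanging the two pairs, or their variables, changes an entropy conditioned on any part of the fixed data by at most $h_2(\rho_j)+\rho_j\log(2D)$, where $h_2$ is the binary entropy. By concavity, this error has mean $o(1)$ over $j$. Therefore
$$u\,H(v,y\mid Z_i)-o(u)\ \le\ H(G_i\mid Z_{i-1})\ \le\ H(U^i\mid Z_{i-1})+\log\lambda\ \le\ u\,H(v\mid Z_{i-1})+o(u).$$
The first inequality uses the chain rule and the fact that conditioning reduces entropy. The second uses the lists. The third uses subadditivity and $\log\lambda=o(u)$.

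It follows that
$$H(y\mid v,Z_i)\le H(v\mid Z_{i-1})-H(v\mid Z_i)+o(1).$$
Averaging over $i\in[m]$, some $i$ has $H(y\mid v,Z_i)\le(\log D)/m+o(1)=o(1)$.

Each value of $Z_i$ defines an assignment, which gives every variable $v$ the most likely value of $y$ given $(v,Z_i)$. This prediction errs with probability $o(1)$. By Markov's inequality, with probability at least $1/2$ over $(S,Z_i)$, the assignment differs from $a_S$ on at most $t/2$ positions. It then passes at least half the tests of $S$.

Since $Z_i$ takes at most $(2D)^{um}\le2^t$ values, (4) shows that this can happen for at most $2^tD$ blocks $S$. These make up at least half of the listed blocks. □

*Proof of Theorem 5.1.* In the Yes case, let $x$ pass all tests. Model $k$ gives weight $1$ to the criteria $(S,x|_S,k)$ and $0$ to the others. For any statement, some $k$ differs from the $K-1$ values $\varphi_j(x|_{U_j})$. That model gives weight $0$ to $Y$ and weight $1$ to $X$.

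In the No case, assume (4) and fix any model. Let $(S,a_S,k_S)$ be a heaviest criterion of block $S$, and sort the blocks by decreasing weight of this criterion. Each block has at most $W=K2^{ft}$ criteria.

Fix $k$ and scan the blocks with $k_S=k$ in this order. A value $y\in\{0,1\}^u$ becomes *established* for $U$ once $W$ scanned blocks contain the variables of $U$ and have $a_S|_U=y$. Let $\mathcal L(U)$ consist of the first $\lambda$ established values, or of all of them if there are fewer. Call $S$ *early* if, for some sequence $U$ of its variables, $a_S|_U$ is not established before $S$ is scanned. At most $W(2D)^u\le W2^t$ blocks are early.

Let $S$ be a scanned block that is neither early nor listed, and draw a statement at $S$. Except with probability $2^{-\tau u(K-1)}\le2^{-Ct}$, some $j$ has $a_S|_{U_j}\notin\mathcal L(U_j)$. As $S$ is not early, this list is then full, and its $\lambda$ values were established before $S$. Except with probability $(1-1/K)^\lambda\le2^{-Ct}$, the map $\varphi_j$ sends one of them to $k$. In that case $Y$ contains $W$ criteria, each at least as heavy as every criterion of $S$, and the statement is not explained.

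Summing over $k$ and using Lemma 5.2, the model explains a random statement with probability at most
$$2^{-Ct}\big(KW2^t+K2^{t+1}D+2\big)\le2^{-(C-3f)t}.$$
Hence $\mathrm{opt}\ge2^{(C-3f)t}>n^{1-\varepsilon}$, because $5f<\varepsilon C$. This proves the claim.

Building the learning set, running the supposed algorithm for its allotted time and checking its output take time $2^{t^2(\log D)^{O(1)}}$. Since $D$ is polynomial in $s$ and $\delta$ is arbitrary, the theorem follows. □

## 6. Conclusion

Whether extra segments make PLS tractable depends on the scales. With a fixed number $n\ge3$ of criteria and unrestricted breakpoints, every number of segments from $2$ to $n-1$ is NP-hard to reach. With boundedly many DMs and pieces, and polynomially many comparisons, $n^{1-\Omega(1)}$ segments can be found in polynomial time. These are worst-case asymptotic results about explaining the data, and the computed segments need not be those of the actual DMs.

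Two questions remain open. The first is the best exponent for two DMs on binary criteria: we have not shown that $2/3$ is optimal. The second is how large $L$ must be, as a function of $n$, for the trivial solution to become unbeatable. For two DMs and polynomially many comparisons, our algorithm still saves a polynomial factor when $L\le n^{1/2-\varepsilon}$.
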